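\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Elin}{\mathcal E_{\rm lin}}
\newcommand{\tn}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{When Do Multivariate Experts Help? A $\log d$ Law and a Rank Threshold for Fields of Bounded Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multivariate fields of experts build image regularizers from Moreau envelopes of the $\ell_\infty$-norm of $d$ filter responses. We study what such groups add when the number of filters is unlimited and the only resource is the gain, that is, the certified Lipschitz constant of the gradient. First, at any fixed small accuracy, signed univariate potentials reproduce the gradient of an $\ell_\infty$ envelope on all inputs with a gain of order $\log d$, and this order is optimal. The same cost is bounded for the $\ell_2$-norm and is at least of order $\sqrt d$ for the nuclear norm. Second, on random textures of rank $r$ and at fixed gain, no field with $d=o(r^2)$ inputs per potential asymptotically improves on the Wiener filter. This holds for convex denoising objectives. In general linear inverse problems, it holds for uniformly strongly convex objectives and for a bounded number of possibly nonconvex gradient steps. For $\ell_\infty$ and $\ell_2$ envelopes, it holds for every group size as $r\to\infty$. In denoising, the order $r^2$ is optimal: one convolutional nuclear-norm expert with $d\gg r^2$ and a large fixed gain removes almost all of the noise.
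\end{abstract}

\section{Introduction}

Variational methods estimate an image $x\in\R^n$ from noisy measurements $y\approx Hx$ by minimizing
\begin{equation}\label{eq:obj}
\tfrac12\|Hx-y\|^2+R(x),
\end{equation}
where we include the regularization weight in $R$. In a field of experts (FoE) \cite{roth,wcrr}, $R$ is a sum of potentials, each of which sees one filter response. Ducotterd and Unser \cite{mfoe} let each potential see $d$ responses. Their multivariate FoE (MFoE) is built from Moreau envelopes of the $\ell_\infty$-norm. It outperforms its univariate and $\ell_2$ counterparts. However, at a fixed number of filters its performance peaks at $d=4$, and a gap to deep regularizers remains.

These findings raise three questions. Can additional univariate filters replace the groups? Can larger $\ell_\infty$ groups capture any image structure? If they cannot, does another potential do better, and how many inputs does it need?

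Sums of ridge functions are dense on compact sets \cite{pinkus}, so these questions are only meaningful under a constraint. We use the one on which the convergence guarantee of \cite{mfoe} rests: the potentials have nonexpansive gradients and the filterbank has a bounded spectral norm. We call the resulting Lipschitz bound on $\nabla R$ the \emph{gain}. It determines the admissible stepsize. The number, size, and shape of the filters are left free. We make three contributions.

\begin{itemize}
\item \textbf{Logarithmic Law:} At fixed small accuracy, the gain that univariate experts need to simulate an $\ell_\infty$ envelope is of order exactly $\log d$. It is bounded for the $\ell_2$-norm and at least of order $\sqrt d$ for the nuclear norm (Theorem~\ref{thm:cost}). The simulation is valid for all images and uses potentials of both signs.
\item \textbf{Wiener Barrier:} On random rank-$r$ textures, fields of fixed gain with $d=o(r^2)$ are asymptotically no better than linear filtering. The MFoE meets this barrier for every $d$ (Theorem~\ref{thm:barrier}). We cover convex denoising, uniformly strongly convex inverse problems, and boundedly many iterations on nonconvex objectives.
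\item \textbf{Matching Construction:} In denoising, a nuclear-norm envelope with sufficiently large fixed gain breaks the barrier once $d$ is a large multiple of $r^2$ (Theorem~\ref{thm:nuclear}).
\end{itemize}

\section{Related Work}

FoE models are used in variational form, as in the weakly convex ridge regularizer (WCRR) \cite{wcrr}, and in unrolled form \cite{tnrd}. They are compared experimentally with deep regularizers in \cite{study}. Recently, Haouchat \emph{et al.} \cite{haouchat} combined hundreds of filters with radial group potentials and obtained a small improvement over the MFoE. The theoretical case for $\ell_\infty$ potentials is that $x\mapsto\|Lx\|_\infty$ can approximate any norm \cite{polyhedral}. That result places no limit on the gain.

The approximation of a function by sampled cosine ridges goes back to \cite{barron,rahimi}. The closest precedent of Theorem~\ref{thm:cost} is due to Safran, Eldan, and Shamir \cite{ses}, who approximate Lipschitz radial functions to constant accuracy by shallow networks of polynomial size. Our $\ell_2$ statement is a gradient version of that phenomenon. Size bounds for approximating the maximum appear in \cite{srv}. Our $\ell_\infty$ construction borrows two ideas from sketching: the use of a geometric range of sparsity levels \cite{indyk}, and the link between additive statistics and infinitely divisible laws \cite{pettie}.

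The scale $r^2$ is known from rank testing \cite{balcan}. The split into heavy and light directions in Lemma~\ref{lem:third} is analogous to the treatment of high-degree nodes there. Gaussian approximations of matrix products are studied in \cite{liwoodruff} and, by Stein's method, in \cite{mikulincer}. These results concern one set of observations that is close to Gaussian. A field instead combines arbitrarily many groups, which together see the whole image and interact through the solver. Known barriers for convex penalties \cite{celentano} concern regression with random designs. To our knowledge, no earlier result determines the group size that an FoE needs when its number of filters is unlimited.

Local nuclear-norm models are well established in imaging \cite{schatten,candes}. Our analysis of them adapts the subdifferential bound of \cite{oymak} to overlapping, smoothed patches. The new point is that their group size has the optimal order.

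\section{Description of the Model}

\subsection{Notations and Definitions}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants, and $C_\varepsilon$ depends on $\varepsilon$ only. Their values may change from line to line.

For a norm $\mathcal N$ on $\R^d$ and $\mu>0$, the scaled Moreau envelope is
\begin{equation}\label{eq:env}
h_\mu(v)=\min_z\Big(\mu\,\mathcal N(z)+\tfrac12\|v-z\|^2\Big).
\end{equation}
It is convex and satisfies $h_{t\mu}(tv)=t^2h_\mu(v)$ for $t>0$. Its gradient is the projection onto the dual ball of radius $\mu$. We consider $h^{\ell_2}_\mu$, $h^{\ell_\infty}_\mu$, and $h^{\rm nuc}_\mu$. The last one uses the nuclear norm of $k\times k$ matrices, so that $d=k^2$.

\subsection{Fields of Bounded Gain}

A \emph{field of gain $\lambda$} is a finite sum
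\begin{equation}\label{eq:field}
R(x)=\sum_j\psi_j(W_jx),\qquad W_j\in\R^{d_j\times n},\qquad \sum_jW_j^TW_j\preceq\lambda I,
\end{equation}
in which every $\nabla\psi_j$ is nonexpansive. Then $\nabla R$ is $\lambda$-Lipschitz. The field has \emph{order $d$} if all $d_j\le d$, and it is \emph{univariate} if $d=1$. Neither convexity nor a convolutional structure is required.

We call a potential \emph{pooled} if, almost everywhere, its Hessian is a diagonal matrix with entries in $[-1,1]$ plus a matrix of Frobenius norm at most one. The envelopes $\pm h_\mu^{\ell_\infty}$ and $\pm h_\mu^{\ell_2}$ are pooled in every dimension. Indeed, the Hessian of $h_\mu$ is $I$ inside the dual ball. Outside, it is almost everywhere
\[
\operatorname{diag}(|s|)-\frac{ss^T}{\|s\|^2}\qquad\text{or}\qquad \frac{\mu}{\|v\|}\Big(I-\frac{vv^T}{\|v\|^2}\Big),
\]
respectively, where $s\in\{-1,0,1\}^d$ is the sign pattern of the projection of $v$.

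Let $\mathcal F(d,\lambda)$ be the class of fields of gain $\lambda$ in which each potential either has at most $d$ inputs or is pooled. The pooled potentials may have any number of inputs.

\subsection{The MFoE as a Pooled Field}

The potentials of \cite{mfoe} depend on $\mu$, a matrix $Q$, and a scalar $\tau>\|Q\|^2$. By the scaling rule for \eqref{eq:env}, they equal
\begin{equation}\label{eq:mfoe}
h^{\ell_\infty}_\mu(v)-h^{\ell_\infty}_{\sqrt\tau\mu}\big(Qv/\sqrt\tau\big).
\end{equation}
The filterbank has norm one and $\|Q/\sqrt\tau\|\le1$. An MFoE with weight $\lambda$ is therefore a field of gain $2\lambda$ whose potentials are signed $\ell_\infty$ envelopes. It belongs to $\mathcal F(1,2\lambda)$ whatever its group size.

\section{Simulation by Univariate Experts}

We start with $d=2$. In the plane, the $\ell_\infty$-norm is a rotated and scaled $\ell_1$-norm. Hence
\[
h^{\ell_\infty}_\mu(v_1,v_2)=h_{\mu/\sqrt2}\Big(\frac{v_1+v_2}{\sqrt2}\Big)+h_{\mu/\sqrt2}\Big(\frac{v_1-v_2}{\sqrt2}\Big),
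\]
with scalar Huber functions on the right. The model of \cite{mfoe} with 30 groups of size two is thus exactly a univariate FoE with 120 filters, half of which carry negated Huber potentials. Its reported PSNR at noise level $25/255$ is 28.82\,dB, against 28.68\,dB for $d=1$ and 28.84\,dB for $d=4$. Most of that improvement is therefore available to signed univariate experts.

To treat general $d$, we define the \emph{simulation cost} $\Lambda_\varepsilon(\psi)$ as the infimum of the gains of the univariate fields $\tilde\psi$ on $\R^d$ that satisfy
\begin{equation}\label{eq:sim}
\|\nabla\tilde\psi(v)-\nabla\psi(v)\|\le\varepsilon\|v\|\qquad\text{for all }v\in\R^d.
\end{equation}
By scaling, the cost of an envelope does not depend on $\mu$.

\begin{theorem}\label{thm:cost}
Let $0<\varepsilon<1$ and $d\ge1$.
\begin{enumerate}
\item[(i)] We have $\Lambda_\varepsilon(h_\mu^{\ell_2})\le C_\varepsilon$ and $\Lambda_\varepsilon(h_\mu^{\ell_\infty})\le C_\varepsilon\log(2d)$. Both bounds are achieved with at most $C_\varepsilon d^{C}$ filters.
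\item[(ii)] If $\varepsilon\le10^{-3}$, then $\Lambda_\varepsilon(h_\mu^{\ell_\infty})\ge c\log(2d)$.
\item[(iii)] If $\varepsilon\le10^{-3}$ and $d=k^2$, then $\Lambda_\varepsilon(h_\mu^{\rm nuc})\ge c\sqrt d$.
\end{enumerate}
\end{theorem}

The proof is given in Appendices~\ref{app:upper} and~\ref{app:lower}. The logarithm counts sparsity levels. An $\ell_\infty$ envelope adapts its threshold to the number of active responses, and a single filter can serve only boundedly many dyadic ranges of that number.

\begin{corollary}\label{cor:sim}
For every MFoE $R$ with weight $\lambda$ and group size $d$, there is a univariate convolutional field $\tilde R$ of gain $C_\varepsilon\lambda\log(2d)$ such that $\|\nabla\tilde R(x)-\nabla R(x)\|\le2\varepsilon\lambda\|x\|$ for all images $x$.
\end{corollary}

To see this, replace each envelope in \eqref{eq:mfoe} by its simulation, using the same one at every pixel. The gains multiply. The error is $\sum_jW_j^Te_j$ with $\|e_j\|\le\varepsilon\|W_jx\|$, and \eqref{eq:field} bounds its norm by $2\varepsilon\lambda\|x\|$.

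The new filters are linear combinations of the old ones. If \eqref{eq:obj} is $\gamma$-strongly convex with minimizer $\hat x$, then every stationary point $\tilde x$ of the new objective satisfies $\|\tilde x-\hat x\|\le2\varepsilon\lambda\|\tilde x\|/\gamma$.

\section{Inverse Problems}

A potential that is expensive to imitate need not give better reconstructions. We now compare reconstruction errors directly.

\subsection{Low-Rank Textures}

Let $n=N^2$ and $1\le r\le N$. We take $x$ to be the vectorization of
\begin{equation}\label{eq:texture}
X=r^{-1/2}\,UV^T,
\end{equation}
where $U,V\in\R^{N\times r}$ have independent standard normal entries. This texture is a superposition of $r$ plaid patterns. Its law is invariant under cyclic shifts, and $\E xx^T=I$.

We observe $y=Hx+\sigma g$, where $\|H\|\le1$, $\sigma>0$, and $g$ is independent standard Gaussian noise. The error of an estimator is $\mathcal E(\hat x)=\E\|\hat x-x\|^2/n$. The Wiener filter $x_{\rm lin}=(H^TH+\sigma^2I)^{-1}H^Ty$ has error
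\[
\Elin=\frac{\sigma^2}{n}\tr\,(H^TH+\sigma^2I)^{-1},
\]
which equals $\sigma^2/(1+\sigma^2)$ in denoising. It makes no use of the rank.

\subsection{Lower Bounds}

Besides minimizers of \eqref{eq:obj}, we consider \emph{$T$-step schemes}
\begin{equation}\label{eq:scheme}
z_0=y,\qquad z_t=A_tz_{t-1}+B_t\nabla R_t(C_tz_{t-1}),\qquad\hat x=z_T.
\end{equation}
Here, the $R_t\in\mathcal F(d,\lambda)$ are fields on $\R^n$ and the states have any dimension. We assume that $\|B_t\|,\|C_t\|\le1$ and $\|A_t\|+\lambda\le L$, with $L\ge1$. Gradient descent, momentum methods, and unrolled FoE networks have this form. All fields and matrices may be tuned to $(H,\sigma,r,N)$, but they do not depend on $(x,g)$.

\begin{theorem}\label{thm:barrier}
Let $x$ be the texture \eqref{eq:texture} and let $\kappa=(d/r^2)^{1/8}$.
\begin{enumerate}
\item[(i)] If $R\in\mathcal F(d,\lambda)$ and \eqref{eq:obj} is $\gamma$-strongly convex, then its minimizer satisfies
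\[\mathcal E(\hat x)\ge\Elin-6\lambda\gamma^{-2}\kappa.\]
\item[(ii)] If $R\in\mathcal F(d,\lambda)$, $H=I$, and \eqref{eq:obj} is convex, then every measurable choice of minimizer satisfies
\[\mathcal E(\hat x)\ge\Elin-17(\lambda\kappa)^{1/5}.\]
\item[(iii)] Without any convexity assumption, every scheme \eqref{eq:scheme} satisfies
\[\mathcal E(\hat x)\ge\Elin-6TL^{2T}\kappa.\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:barrier}. The bounds involve neither the number of filters nor the image size. Part (ii) includes the WCRR. For the MFoE, all three parts apply with $\kappa=r^{-1/4}$ for every group size. Thus, at fixed gain, the universality of $\ell_\infty$ norms does not carry over to reconstruction.

The solver of \cite[Algorithm 1]{mfoe} is a heavy-ball method whose restarts depend on the data. Appendix~\ref{app:restart} shows that it obeys a bound of the same kind.

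\begin{corollary}\label{cor:restart}
Let $\|H\|=1$ and consider any MFoE, convex or not, with any weight $\lambda$ and any group size. Run that solver from $x_0=x_{-1}=H^Ty$ with stepsize $\alpha\le2/(1+\lambda)$ for at most $T\ge1$ iterations. On the texture \eqref{eq:texture}, its output satisfies $\mathcal E(\hat x)\ge\Elin-(1+\sigma)C^Tr^{-1/4}$.
\end{corollary}

\subsection{Nuclear-Norm Experts}

Let $k\le N$, and let $x_p$ be the periodic $k\times k$ patch of $x$ at pixel $p$. We set
\begin{equation}\label{eq:nuc}
R(x)=\frac{\lambda}{k^2}\sum_ph^{\rm nuc}_\mu(x_p),\qquad\mu=\frac{2\sigma\sqrt k}{\lambda}.
\end{equation}
Each pixel lies in $k^2$ patches. Hence \eqref{eq:nuc} is a convex convolutional field of order $d=k^2$ and gain $\lambda$, with a single potential.

\begin{theorem}\label{thm:nuclear}
Let $H=I$. For every image of rank at most $r$, the minimizer of \eqref{eq:obj} with the field \eqref{eq:nuc} satisfies
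\[
\mathcal E(\hat x)\le\sigma^2\Big(\frac{7r}{\sqrt d}+\frac2\lambda\Big).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:nuclear}. Theorems~\ref{thm:barrier} and~\ref{thm:nuclear} together locate a transition. Fix $\sigma$ and $\lambda\ge\sigma^2$. Let $\mathcal E^\star$ be the infimum of the denoising error on \eqref{eq:texture} over all fields of order $d\le n$ and gain $\lambda$ with a convex objective. The field $\sigma^2\|x\|^2/2$ realizes the Wiener filter, so
\[
\mathcal E^\star\to\frac{\sigma^2}{1+\sigma^2}\quad\text{if }\frac d{r^2}\to0,\qquad\qquad
\limsup\mathcal E^\star\le\frac{2\sigma^2}{\lambda}\quad\text{if }\frac d{r^2}\to\infty.
\]
The ratio of the two levels is arbitrarily large when $\lambda$ is large.

\subsection{Scope of the Results}

Our bounds describe orders of growth and do not predict PSNR values on natural images. We do not estimate $C_\varepsilon$, and the simulating potentials oscillate rather than promote sparsity. We do not claim that the exponents in Theorem~\ref{thm:barrier} or the order in Theorem~\ref{thm:cost}(iii) are optimal. For nonconvex objectives, the barrier is informative up to a number of steps of order $\log(r^2/d)$. Longer runs and global minimizers of such objectives are not covered.

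\section{Conclusion}

At bounded gain, the value of a group depends on how its potential couples the responses. An $\ell_\infty$ envelope shares one threshold among them. This is worth a factor of order $\log d$ in gain, and no group size takes it past the barrier of Theorem~\ref{thm:barrier}. A nuclear-norm envelope obeys the same Lipschitz certificate and denoises rank-$r$ textures with groups of the optimal order $r^2$. This suggests training fields with spectral potentials rather than with larger $\ell_\infty$ groups.

\begin{thebibliography}{99}
\bibitem{roth} S. Roth and M. J. Black, ``Fields of experts,'' \emph{Int. J. Comput. Vis.}, vol. 82, 2009.
\bibitem{wcrr} A. Goujon, S. Neumayer, and M. Unser, ``Learning weakly convex regularizers for convergent image-reconstruction algorithms,'' \emph{SIAM J. Imaging Sci.}, vol. 17, 2024.
\bibitem{mfoe} S. Ducotterd and M. Unser, ``Multivariate fields of experts for convergent image reconstruction,'' \emph{IEEE Trans. Comput. Imaging}, vol. 12, 2026, arXiv:2508.06490.
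\bibitem{pinkus} A. Pinkus, \emph{Ridge Functions}. Cambridge Univ. Press, 2015.
\bibitem{tnrd} Y. Chen and T. Pock, ``Trainable nonlinear reaction diffusion: A flexible framework for fast and effective image restoration,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 39, 2017.
\bibitem{study} J. Hertrich \emph{et al.}, ``Learning regularization functionals for inverse problems: A comparative study,'' arXiv:2510.01755.
\bibitem{haouchat} Y. Haouchat, S. Ducotterd, and M. Unser, ``Fitting fields-of-experts regularizers by repeated linear solves,'' arXiv:2612.20167.
\bibitem{polyhedral} M. Unser and S. Ducotterd, ``Universal architectures for the learning of polyhedral norms and convex regularizers,'' arXiv:2503.19190.
\bibitem{barron} A. R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{rahimi} A. Rahimi and B. Recht, ``Random features for large-scale kernel machines,'' in \emph{Proc. NIPS}, 2007.
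\bibitem{ses} I. Safran, R. Eldan, and O. Shamir, ``Depth separations in neural networks: What is actually being separated?'' in \emph{Proc. COLT}, 2019.
\bibitem{srv} I. Safran, D. Reichman, and P. Valiant, ``How many neurons does it take to approximate the maximum?'' in \emph{Proc. SODA}, 2024.
\bibitem{indyk} P. Indyk and D. Woodruff, ``Optimal approximations of the frequency moments of data streams,'' in \emph{Proc. STOC}, 2005.
\bibitem{pettie} S. Pettie and D. Wang, ``Sketching, moment estimation, and the L\'evy--Khintchine representation theorem,'' in \emph{Proc. ITCS}, 2025.
\bibitem{balcan} M.-F. Balcan, Y. Li, D. P. Woodruff, and H. Zhang, ``Testing matrix rank, optimally,'' arXiv:1810.08171.
\bibitem{liwoodruff} Y. Li and D. P. Woodruff, ``The product of Gaussian matrices is close to Gaussian,'' arXiv:2108.09887.
\bibitem{mikulincer} D. Mikulincer, ``A CLT in Stein's distance for generalized Wishart matrices and higher order tensors,'' arXiv:2002.10846.
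\bibitem{celentano} M. Celentano and A. Montanari, ``Fundamental barriers to high-dimensional regression with convex penalties,'' \emph{Ann. Statist.}, vol. 50, 2022.
\bibitem{schatten} S. Lefkimmiatis, J. P. Ward, and M. Unser, ``Hessian Schatten-norm regularization for linear inverse problems,'' \emph{IEEE Trans. Image Process.}, vol. 22, 2013.
\bibitem{candes} E. J. Cand\`es, C. A. Sing-Long, and J. D. Trzasko, ``Unbiased risk estimates for singular value thresholding and spectral estimators,'' \emph{IEEE Trans. Signal Process.}, vol. 61, 2013.
\bibitem{oymak} S. Oymak and B. Hassibi, ``Sharp MSE bounds for proximal denoising,'' \emph{Found. Comput. Math.}, vol. 16, 2016.
\bibitem{lt} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{cgs} L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}. Springer, 2011.
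\end{thebibliography}

\appendix

We use four standard facts.
\begin{itemize}
\item The Gaussian Poincar\'e inequality: $\Var f\le\E\|\nabla f\|^2$.
\item A standard Gaussian $k\times k$ matrix $G$ satisfies $\E\|G\|\le2\sqrt k$.
\item The contraction principle \cite[Theorem 4.12]{lt}: for independent signs $\epsilon_m$ and 1-Lipschitz $\varphi_m$ with $\varphi_m(0)=0$, we have $\E\sup_t|\sum_m\epsilon_m\varphi_m(t_m)|\le2\E\sup_t|\sum_m\epsilon_mt_m|$ over any bounded set of vectors $t$.
\item The mean central limit theorem \cite[Chapter 4]{cgs}: a sum of independent centered variables $\xi_i$ with total variance $V$ is within Wasserstein distance $\mathcal W_1\le CV^{-1}\sum_i\E|\xi_i|^3$ of the centered normal law with variance $V$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:cost}(i)}\label{app:upper}

We write $h_\mu=h_\mu^{\ell_\infty}$ and fix $\eta\in(0,1)$. For $p>0$ and integers $a\ge1$, let
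\[
S_0(u)=\|u\|^2,\qquad S_a(u)=p\sum_{i=1}^d\big(1-e^{-au_i^2/p}\big).
\]
Each $e^{-S_a}$ has the form $\E\cos\langle w,u\rangle$, where $w$ has i.i.d.\ symmetric coordinates. For $a=0$, they are normal with variance $2$. For $a\ge1$, each is a sum of a Poisson($p$) number of centered normal variables of variance $2a/p$. Its variance is $2a$ and its sixth moment is at most $Ca^3(1+p^{-2})$. Products of such functions correspond to sums of independent vectors. Polynomials in the $e^{-S_a}$ are therefore signed mixtures of univariate experts, with a gain that does not depend on $d$ or $p$.

\begin{lemma}\label{lem:local}
There are an integer $q$ and a polynomial $P$, both depending only on $\eta$, with the following property. For all $d$ and $\mu$, and with $p=\mu^{-2}$, the function $f=P(e^{-S_0},\dots,e^{-S_q})$ satisfies $|f-h_\mu|+\|\nabla f-\nabla h_\mu\|\le\eta$ on $\{\|u\|\le2\}$.
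\end{lemma}

\emph{Proof.} We minimize in \eqref{eq:env} first under the constraint $\|z\|_\infty\le t/\mu$ and then over $t$. This gives
\begin{equation}\label{eq:threshold}
h_\mu(u)=\min_{t\ge0}F_t(u),\qquad F_t(u)=t+p\sum_i\phi_t(u_i/\sqrt p),\qquad\phi_t(z)=\tfrac12(|z|-t)_+^2.
\end{equation}
We make three successive approximations, each uniform in $d$ and $p$.

First, we soften the minimum. For $\|u\|\le3$, a minimizer satisfies $t^*\le F_0(u)\le9/2$. Also, $F_t\le F_{t^*}+t-t^*$ for $t\ge t^*$. Let $\delta\le1/4$, $\mathcal G=\delta\mathbb Z\cap[0,5]$, and $\beta=\delta^{-1}\log|\mathcal G|$. Then
\[
\bar h=-\beta^{-1}\log\sum_{t\in\mathcal G}e^{-\beta F_t}
\]
satisfies $|\bar h-h_\mu|\le\delta$ for $\|u\|\le3$. Each $F_t-\|\cdot\|^2/2$ is concave, and hence so is $\bar h-\|\cdot\|^2/2$. Since $h_\mu$ is convex, $D=\bar h-h_\mu$ has the same property. For $\|u\|\le2$, a unit vector $e$, and $\rho=2\sqrt\delta$, we obtain
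\[
-\delta\le D(u-\rho e)\le\delta-\rho\langle\nabla D(u),e\rangle+\rho^2/2.
\]
Thus $\|\nabla D(u)\|\le2\sqrt\delta$.

Second, we express $F_t$ through the $S_a$. The ratio $\phi_t'(z)/z=(1-t/|z|)_+$ extends to a continuous function of $e^{-z^2}\in[0,1]$. By the Weierstrass theorem, it is uniformly within $\delta'$ of a sum $\sum_{a=0}^qc_{ta}e^{-az^2}$ for each $t\in\mathcal G$. Therefore
\[
\tilde F_t=t+\frac{c_{t0}}2S_0+\sum_{a=1}^q\frac{c_{ta}}{2a}S_a
\]
satisfies $\|\nabla\tilde F_t-\nabla F_t\|\le\delta'\|u\|$ and $|\tilde F_t-F_t|\le\delta'\|u\|^2/2$. We replace $F_t$ by $\tilde F_t$ in $\bar h$. On $\{\|u\|\le2\}$, the value changes by at most $2\delta'$. Since $\|\nabla F_t\|\le2$ there, the gradient changes by at most $2\delta'+2(e^{4\beta\delta'}-1)$.

Third, the resulting function is $\Phi(e^{-S_0},\dots,e^{-S_q})$, where $\Phi$ is smooth on $(0,\infty)^{q+1}$ and does not depend on $d$ or $p$. On $\{\|u\|\le2\}$, both $S_a$ and $\|\nabla S_a\|$ lie in $[0,4\max(1,a)]$. It thus suffices to approximate $\Phi$ by a polynomial in the $C^1$ norm of a fixed compact box. Choosing $\delta$, then $\delta'$, and then this polynomial proves the lemma. $\square$

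\medskip\noindent\textbf{Radial functions.} Suppose that $\omega'$ is continuous on $[0,\infty)$ and vanishes at infinity. We approximate it uniformly within $\eta$ by a polynomial in $e^{-s}$ without constant term, and integrate. This gives a polynomial in $e^{-S_0}$ whose gradient is within $2\eta\|u\|$ of that of $\omega(\|u\|^2)$, everywhere and in every dimension. It covers $h_1^{\ell_2}$, for which $\omega'(s)=\min(1,s^{-1/2})/2$.

\medskip\noindent\textbf{Assembly of the scales.} We now approximate $h_1$ on all of $\R^d$. Fix a smooth $\chi_0\colon[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[4,\infty)$. Set $\chi(s)=\chi_0(s)-\chi_0(4s)$, which is supported in $[1/4,4]$. Let $\rho_j=2^{j-1}/\sqrt d$, and let $J\le C\log(2d/\eta)$ be the first index with $\rho_J\ge1/\eta$. With $u_j=v/\rho_j$, we have
\begin{equation}\label{eq:partition}
h_1(v)=\chi_0(\|u_0\|^2)h_1(v)+\sum_{j=1}^J\rho_j^2\chi(\|u_j\|^2)h_{1/\rho_j}(u_j)+\big(1-\chi_0(\|u_J\|^2)\big)h_1(v).
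\end{equation}

On the support of the first term, $\|v\|_1\le1$ and so $h_1(v)=\|v\|^2/2$. This term equals $\rho_0^2\omega(\|u_0\|^2)$ with $\omega(s)=s\chi_0(s)/2$, and the radial case applies.

The last term vanishes for $\|v\|\le1/\eta$. Its gradient is bounded by $C$, because $\|\nabla h_1\|\le1$ and $0\le h_1(v)\le\|v\|$. We drop it, with a gradient error of at most $C\eta\|v\|$.

For the middle terms, let $f_j$ be given by Lemma~\ref{lem:local} with $p=\rho_j^2\ge1/d$. Its cosine representation shows that $|f_j|+\|\nabla f_j\|\le C_\eta$ on $\R^d$. The function $z\mapsto\chi(-\log z)/(z(1-z)^2)$ is smooth on $[0,1]$. Approximating it in $C^1$ by a polynomial gives, for any $\eta'>0$, a polynomial $\tilde\chi$ in $e^{-s}$ with
\[
|\tilde\chi-\chi|+|\tilde\chi'-\chi'|\le\eta'\min(s,e^{-s}).
\]
We take $\eta'=\eta/C_\eta$ and write $\tilde\chi f_j-\chi h_{1/\rho_j}=(\tilde\chi-\chi)f_j+\chi(f_j-h_{1/\rho_j})$. This yields
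\[
\big\|\nabla\big[\tilde\chi(\|u\|^2)f_j(u)-\chi(\|u\|^2)h_{1/\rho_j}(u)\big]\big\|\le C\eta\|u\|\min(\|u\|^2,\|u\|^{-2}).
\]
Since $\sum_j\min(\|u_j\|^2,\|u_j\|^{-2})\le3$, the total gradient error in \eqref{eq:partition} is at most $C\eta\|v\|$, independently of $J$.

\medskip\noindent\textbf{Finitely many filters.} The approximant is a sum of at most $C_\eta(J+1)$ terms $b\rho_j^2\,\E\cos\langle w,v/\rho_j\rangle$. In each of them,
\[
|b|\le C_\eta,\qquad \E ww^T\preceq C_\eta I,\qquad \E\|w\|^6\le B:=C_\eta d^5,\qquad B\ge1.
\]
We replace $\E\cos\langle w,u\rangle$ by an average over $M$ independent samples $w_m$. Let $\theta\in(0,1)$ and $\rho=4B/\theta$.

With probability at least $2/3$, the average of the $\|w_m\|$ is at most $3B$. The gradient error is then at most $4B\le\theta\|u\|$ for $\|u\|\ge\rho$. On $\{\|u\|\le\rho\}$, we consider the Hessian entries $-w_iw_l\cos\langle w,u\rangle$. By symmetrization and contraction, the expected uniform error of each entry is at most $C\rho\sqrt{B/M}$. If $M\ge Cd^4\rho^2B/\theta^2$, then with probability at least $2/3$ the Hessian error is at most $\theta$ on this ball.

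Some sample thus has gradient error at most $\theta\|u\|$ everywhere. Its Hessian at the origin shows that $M^{-1}\sum_mw_mw_m^T\preceq(C_\eta+1)I$. We take $\theta=\eta/(C_\eta(J+1))$, so that all sampling errors add up to at most $\eta\|v\|$.

Finally, $(b\rho_j^2/M)\cos\langle w_m,v/\rho_j\rangle$ is a potential with nonexpansive derivative applied to the filter $\sqrt{|b|/M}\,w_m$. The total gain is at most $C_\eta(J+1)$, and there are at most $C_\eta d^C$ filters. For $\ell_2$, there is only one scale. Taking $\eta=\varepsilon/C$ completes the proof. $\square$

\subsection{Proof of Theorem \ref{thm:cost}(ii) and (iii)}\label{app:lower}

Let $h$ be the envelope under consideration, and let $\tilde h=\sum_m\phi_m(\langle w_m,\cdot\rangle)$ have gain $\Lambda$ and satisfy \eqref{eq:sim}. After subtracting a constant, we have
\begin{equation}\label{eq:basic}
|\tilde h(v)-h(v)|\le\tfrac\varepsilon2\|v\|^2,\qquad\sum_m\|w_m\|^2\le\Lambda d.
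\end{equation}
Since $\nabla h(v)=v$ near the origin, $\Lambda\ge1-\varepsilon$. We may therefore assume that $d$ is large.

\medskip\noindent\textbf{Part (ii).} Let $h=h_1^{\ell_\infty}$. For $s=4^j$ with $j\ge0$ and $4s\le d$, let $a$ and $b$ be independent random vectors with i.i.d.\ symmetric coordinates. We set $|a_i|=s^{-1/2}$ with probability $s/d$, and $|b_i|=s^{-1/2}/2$ with probability $4s/d$. They vanish otherwise, so both have variance $1/d$. With independent copies $a',b'$, define
\[
\Delta_j(F)=s\,\E\Big[F\Big(\frac{a+a'}{\sqrt s}\Big)+F\Big(\frac{b+b'}{\sqrt s}\Big)-2F\Big(\frac{a+b}{\sqrt s}\Big)\Big].
\]

We first show that $|\Delta_j(h)|$ is bounded below at most scales. By \eqref{eq:threshold},
\[
s\,h(u/\sqrt s)=\min_{t\ge0}\Big(t+\frac1{2s}\sum_i(\sqrt s|u_i|-t)_+^2\Big).
\]
Let $s\to\infty$ and $d/s\to\infty$. The support sizes of $a$ and $b$, divided by $s$, converge in mean to $1$ and $4$. The expected overlap of two supports is $O(s^2/d)=o(s)$. The three expectations therefore converge to
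\begin{align*}
\min_{t\ge0}\big(t+(1-t)_+^2\big)&=\tfrac34,\\
\min_{t\ge0}\big(t+4(\tfrac12-t)_+^2\big)&=\tfrac7{16},\\
\min_{t\ge0}\big(t+\tfrac12(1-t)_+^2+2(\tfrac12-t)_+^2\big)&=\tfrac35.
\end{align*}
Hence $\Delta_j(h)\to-1/80$. There is thus an absolute $s_0\ge4$ such that $|\Delta_j(h)|\ge0.01$ whenever $s_0\le4^j\le d/s_0$. By \eqref{eq:basic}, $|\Delta_j(\tilde h-h)|\le4\varepsilon\le0.004$. It follows that
\begin{equation}\label{eq:manyscales}
\sum_j|\Delta_j(\tilde h)|\ge c\log d.
\end{equation}

We next bound the total contribution of one ridge $F=\phi(\langle w,\cdot\rangle)$. Let $(A,B)$ be a $\mathcal W_1$-optimal coupling of $\langle w,a\rangle$ and $\langle w,b\rangle$, let $(A',B')$ be an independent copy, and set $\omega_j=\E|A-B|$. The function $\varphi=s\phi(\cdot/\sqrt s)$ has a nonexpansive derivative, so
\[
|\varphi(A+A')-\varphi(A+B')-\varphi(B+A')+\varphi(B+B')|\le|A-B|\,|A'-B'|.
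\]
Thus $|\Delta_j(F)|\le\omega_j^2$. We claim that
\begin{equation}\label{eq:fewscales}
\sum_j\omega_j^2\le C\|w\|^2/d.
\end{equation}

By homogeneity, assume that $\|w\|^2=d$. Let $I_0=\{i:|w_i|\le1\}$ and $I_l=\{i:2^{l-1}<|w_i|\le2^l\}$ for $l\ge1$. Set
\[
e_l=\frac1d\sum_{i\in I_l}w_i^2,\qquad V_j=\sum_{l\le j}e_l,\qquad\alpha_j=\sum_{l>j}2^{j-l}e_l,\qquad\beta_j=\sum_{l\le j}2^{l-j}e_l.
\]
Since $\E|a_i|+\E|b_i|=3\cdot2^j/d$, the coordinates of level $l>j$ contribute at most $6\alpha_j$ to $\omega_j$. The two sums over the other coordinates have the same variance $V_j$. In each, the third absolute moments add up to at most $\beta_j$. By the mean central limit theorem, their distance is at most $\min(2\sqrt{V_j},C\beta_j/V_j)$. Consequently,
\[
\omega_j^2\le C\big(\alpha_j^2+\beta_j/\sqrt{V_j}\big),
\]
with the convention $0/0=0$. Now $\sum_j\alpha_j\le\sum_le_l=1$. Moreover, with $V_{-1}=0$,
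\[
\sum_j\frac{\beta_j}{\sqrt{V_j}}\le2\sum_l\frac{e_l}{\sqrt{V_l}}\le4\sum_l\big(\sqrt{V_l}-\sqrt{V_{l-1}}\big)=4.
\]
This proves \eqref{eq:fewscales}. Summing over the ridges and using \eqref{eq:basic} gives $\sum_j|\Delta_j(\tilde h)|\le C\Lambda$. We conclude with \eqref{eq:manyscales}.

\medskip\noindent\textbf{Part (iii).} Let $k\ge100$, $r=\lfloor k/100\rfloor$, $\mu=\sqrt k/2$, and $h=h_\mu^{\rm nuc}$. We compare a standard Gaussian $k\times k$ matrix $G$ with the texture $X$ of \eqref{eq:texture} for $N=k$.

The Cauchy--Schwarz and Poincar\'e inequalities give
\[
\E\|G\|_*\ge\frac{(\E\|G\|_F)^2}{\E\|G\|}\ge\frac{k^2-1}{2\sqrt k},
\]
while $\E\|X\|_*\le k\sqrt r$. Since $\mu\|\cdot\|_*-k\mu^2/2\le h\le\mu\|\cdot\|_*$, we obtain
\[
\E h(G)-\E h(X)\ge\frac{k^2-1}4-\frac{k^2}8-\frac{k^2}{20}\ge0.07k^2.
\]

Consider a ridge $\phi(\langle W,\cdot\rangle)$ with $\|W\|_F=1$. Given $U$, the response $\langle W,X\rangle$ is centered normal with variance $S=\|W^TU\|_F^2/r$. Here $\E S=1$ and $\Var S\le2/r$. For a standard normal $Z$, the function $m(s)=\E\phi(\sqrt sZ)$ satisfies
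\[
|m''(s)|=\frac{|\E[\phi''(\sqrt sZ)(Z^2-1)]|}{4s}\le\frac1{4s}.
\]
Its first-order Taylor remainder at $s=1$ is thus at most $(s\log s-s+1)/4\le(s-1)^2/4$. Hence $|\E m(S)-m(1)|\le1/(2r)$. By scaling, a general ridge separates $G$ from $X$ by at most $\|W\|_F^2/(2r)$. With \eqref{eq:basic}, we get $0.07k^2\le\varepsilon k^2+\Lambda k^2/(2r)$, and so $\Lambda\ge ck$. $\square$

\subsection{Proof of Theorem \ref{thm:barrier}}\label{app:barrier}

The Wiener residual $\xi=x-x_{\rm lin}$ satisfies $\E\xi y^T=0$ and $\E\|\xi\|^2=n\Elin\le n$. Expanding $\|(\hat x-x_{\rm lin})-\xi\|^2$ shows that every estimator of finite error obeys
\begin{equation}\label{eq:reduce}
\mathcal E(\hat x)\ge\Elin-\frac2n\E\langle\xi,\hat x\rangle.
\end{equation}
We bound this correlation by a norm of the second derivative of the estimator.

Let $e_i$ be the standard basis of $\R^N$ and $E_{ij}=e_ie_j^T$. For a trilinear form $\mathcal T$ on Euclidean spaces, define
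\[
\tn{\mathcal T}=\frac1N\sup\Big|\sum_{i,j=1}^N\mathcal T[J_0E_{ij},J_1e_i,J_2e_j]\Big|.
\]
The supremum runs over linear maps $J_0,J_1,J_2$ of norm at most one, and $\R^{N\times N}$ carries the Frobenius norm. Composing the three arguments with linear maps multiplies $\tn{\mathcal T}$ by at most the product of their norms. For a map $D$, we identify $D''(y)$ with the form $(a,b,c)\mapsto\langle a,D''(y)[b,c]\rangle$.

\begin{lemma}\label{lem:stein}
Let $\xi'=Ax+Bg$ and $y'=A'x+B'g$ satisfy $\E\xi'y'^T=0$. If $D$ is $C^2$ with bounded first and second derivatives, then
\[
|\E\langle\xi',D(y')\rangle|\le\frac n{\sqrt r}\|A\|\,\|A'\|^2\sup_z\tn{D''(z)}.
\]
\end{lemma}

\emph{Proof.} Let $f$ be a scalar function of $X$ with the same regularity. Gaussian integration by parts, first in $V_{ja}$ and then in $U_{ia}$, gives
\[
\E[X_{ij}f]=\frac1r\sum_{a,k}\E[U_{ia}U_{ka}\partial_{kj}f]=\E[\partial_{ij}f]+\frac1r\sum_{k,l}\E[X_{kl}\,\partial_{il}\partial_{kj}f].
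\]
We apply this to $f=\langle AE_{ij},D(y')\rangle$, sum over $i,j$, and also integrate by parts in $g$. The first-order terms add up to $\E\tr\big(D'(y')(A'A^T+B'B^T)\big)=0$. What remains is
\[
\E\langle\xi',D(y')\rangle=\frac1r\,\E\sum_{i,j,k,l}X_{kl}\,D''(y')[AE_{ij},A'E_{il},A'E_{kj}].
\]
We insert the singular value decomposition $X=\sum_as_ap_aq_a^T$. The sum becomes
\[
\sum_as_a\sum_{i,j}D''(y')[AE_{ij},A'(e_iq_a^T),A'(p_ae_j^T)].
\]
Its absolute value is at most $\|X\|_*N\|A\|\|A'\|^2\tn{D''(y')}$. Finally, $\E\|X\|_*\le\sqrt r\,\E\|X\|_F\le\sqrt rN$. $\square$

\medskip
For $\tau>0$, let $R^\tau(x)=\E R(x+\tau\zeta)$, where $\zeta$ is standard Gaussian in $\R^n$. The gradient $\nabla R^\tau$ is $\lambda$-Lipschitz and has bounded derivatives of all orders. Moreover,
\begin{equation}\label{eq:smooth}
\|\nabla R^\tau(x)-\nabla R(x)\|\le\lambda\tau\sqrt n.
\end{equation}

\begin{lemma}\label{lem:third}
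If $R\in\mathcal F(d,\lambda)$, then $\tn{\nabla^3R^\tau(x)}\le2\lambda d^{1/4}/\tau$ for every $x$.
\end{lemma}

\emph{Proof.} We may assume that the potentials are smooth. Indeed, mollifying them preserves their Hessian constraints, which define compact convex sets, and approximates $\nabla R$ uniformly. The latter implies pointwise convergence of $\nabla^3R^\tau$.

Fix $J_0,J_1,J_2$ and one expert $\psi(W\cdot)$. Set $M=\nabla^2\psi(Wx+\tau W\zeta)$, so that $\|M\|\le1$. The third derivative of the smoothed expert is
\[
(a,b,c)\mapsto\tau^{-1}\E\big[\langle\zeta,a\rangle\langle Wb,MWc\rangle\big].
\]
Its contribution to the sum that defines $\tn\cdot$ is $\tau^{-1}\E\langle M,B_1ZB_2^T\rangle$, where $B_1=WJ_1$, $B_2=WJ_2$, and $Z=J_0^T\zeta\in\R^{N\times N}$. Note that
\begin{equation}\label{eq:bessel}
\E(u^TZv)^2\le\|u\|^2\|v\|^2\qquad\text{for all }u,v\in\R^N.
\end{equation}
We claim that
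\begin{equation}\label{eq:expert}
|\E\langle M,B_1ZB_2^T\rangle|\le2d^{1/4}\|B_1\|_F\|B_2\|_F.
\end{equation}
Summed over the experts, $\|B_1\|_F^2$ and $\|B_2\|_F^2$ are each at most $\lambda N$. The lemma thus follows from \eqref{eq:expert} by the Cauchy--Schwarz inequality.

\emph{Pooled potentials.} With $Y=B_1ZB_2^T$, we have $|\langle M,Y\rangle|\le\sum_a|Y_{aa}|+\|Y\|_F$. We apply \eqref{eq:bessel} to the rows of $B_1$ and $B_2$. Each of the two terms then has expectation at most $\|B_1\|_F\|B_2\|_F$.

\emph{Potentials with at most $d$ inputs.} The matrix $M$ depends only on the projection of $\zeta$ onto the row space of $W$. The other component is independent and centered, so we may replace $\zeta$ by this projection in $Z$. Then \eqref{eq:bessel} still holds, and $\tr\E Z^TZ\le d$.

Let $\Pi$ project onto the eigenvectors of $\E Z^TZ$ with eigenvalue larger than $\sqrt d$. Its rank is at most $\sqrt d$. Split $Z=Z_1+Z_2$, with $Z_1=Z\Pi$. By construction, $\|\E Z_2^TZ_2\|\le\sqrt d$. Summing \eqref{eq:bessel} over an orthonormal basis $v$ of the range of $\Pi$ gives $\|\E Z_1Z_1^T\|\le\sqrt d$. Now
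\[
|\langle M,B_1ZB_2^T\rangle|\le\|B_2\|_F\|B_1Z_1\|_F+\|B_1\|_F\|Z_2B_2^T\|_F.
\]
Since $\E\|B_1Z_1\|_F^2\le\sqrt d\|B_1\|_F^2$ and $\E\|Z_2B_2^T\|_F^2\le\sqrt d\|B_2\|_F^2$, we obtain \eqref{eq:expert}. $\square$

\medskip
We now prove the theorem. Note that $d^{1/4}/\sqrt r=\kappa^2$. For the pair $(\xi,y)$, Lemma~\ref{lem:stein} applies with $A=\sigma^2(H^TH+\sigma^2I)^{-1}$ and $A'=H$, both of norm at most one.

\medskip\noindent\textbf{Part (i).} Replacing $R$ by $R^\tau$ preserves $\gamma$-strong convexity. Let $D(y)$ be the new minimizer. By \eqref{eq:smooth}, $\|D(y)-\hat x\|\le\lambda\tau\sqrt n/\gamma$. We differentiate $H^THD+\nabla R^\tau(D)=H^Ty$ twice. With $K=(H^TH+\nabla^2R^\tau(D))^{-1}$, this gives
\[
D''[a,b,c]=-\nabla^3R^\tau(D)[Ka,KH^Tb,KH^Tc].
\]
Since $\|K\|\le1/\gamma$, Lemmas~\ref{lem:stein} and~\ref{lem:third} yield
\begin{equation}\label{eq:strong}
\frac1n\E\langle\xi,\hat x\rangle\le\frac{\lambda\tau}\gamma+\frac{2\lambda\kappa^2}{\tau\gamma^3}.
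\end{equation}
We take $\tau=\kappa/\gamma$ and use \eqref{eq:reduce}.

\medskip\noindent\textbf{Part (ii).} Let $t=(\lambda\kappa)^{1/5}$. The claim is trivial unless $t\le1$ and $\mathcal E(\hat x)\le1$, in which case $\E\|\hat x\|^2\le4n$. The function $F=\|\cdot\|^2/2+R$ is convex and $\nabla F(\hat x)=y$. Let $y'=y+t\xi$, and let $x'$ solve $\nabla F(x')+t^2x'=y'$. By monotonicity,
\begin{equation}\label{eq:mono}
\langle\xi-tx',x'-\hat x\rangle\ge0.
\end{equation}

Put $s=\sigma^2/(1+\sigma^2)$ and $\theta=ts/(1+\sigma^2+t^2s)$. Then $\xi'=\xi-\theta y'$ is uncorrelated with $y'$. We also have $\E\|\xi'\|^2\le n$ and $\E\|\theta y'\|^2\le t^2n$. From \eqref{eq:mono},
\[
\langle\xi,\hat x\rangle\le\langle\xi',x'\rangle+\langle\theta y'+t\hat x,x'\rangle-t\|x'\|^2\le\langle\xi',x'\rangle+\frac{\|\theta y'+t\hat x\|^2}{4t}.
\]
The last term has expectation at most $9tn/4$.

The point $x'$ minimizes a $t^2$-strongly convex objective with data $y'$. The coefficients of $x$ in $\xi'$ and $y'$ are at most $1$ and $2$ in absolute value. The argument for \eqref{eq:strong} therefore gives
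\[
\frac1n\E\langle\xi',x'\rangle\le\frac{\lambda\tau}{t^2}+\frac{8\lambda\kappa^2}{\tau t^6}.
\]
For $\tau=2\kappa/t^2$, the right-hand side is $6\lambda\kappa/t^4=6t$. We conclude with \eqref{eq:reduce}, since $2(6+9/4)\le17$.

\medskip\noindent\textbf{Part (iii).} Let $D(y)$ be the output of \eqref{eq:scheme} when each $R_t$ is replaced by $R_t^\tau$. Every step is $L$-Lipschitz, so \eqref{eq:smooth} gives $\|D(y)-\hat x\|\le TL^T\tau\sqrt n$. For the smoothed scheme, let $P_t=\partial z_T/\partial z_t$ and $Q_t=\partial z_{t-1}/\partial y$. The chain rule gives
\[
D''[a,b,c]=\sum_{t=1}^T\nabla^3R_t^\tau(C_tz_{t-1})[B_t^TP_t^Ta,C_tQ_tb,C_tQ_tc].
\]
As $\|P_t\|\le L^{T-t}$ and $\|Q_t\|\le L^{t-1}$, Lemma~\ref{lem:third} implies $\tn{D''}\le2TL^{2T}d^{1/4}/\tau$. With $\tau=\kappa$, Lemma~\ref{lem:stein} gives $\E\langle\xi,\hat x\rangle\le3TL^{2T}\kappa n$. We conclude with \eqref{eq:reduce}. $\square$

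\subsection{Proof of Corollary \ref{cor:restart}}\label{app:restart}

Each iteration adds the momentum term $\beta_t(x_t-x_{t-1})$ to a gradient step, where $\beta_t\in[0,1]$ is determined by the outcomes of the restart tests. We fix these outcomes and the stopping time. This leaves at most $2^{T+1}$ deterministic maps $D_j$, and the output is always one of the $D_j(y)$.

Each $D_j$ is a scheme \eqref{eq:scheme} with state $(x_t,x_{t-1},H^Ty)$ and at most $T+2$ steps. Its field is $\alpha R\in\mathcal F(1,4)$, and $L$ is an absolute constant. By Theorem~\ref{thm:barrier}(iii), the errors $e_j=\|D_j(y)-x\|/\sqrt n$ satisfy
\[
m_j^2:=\E e_j^2\ge\Elin-C^Tr^{-1/4}.
\]

The maps $D_j$ are $C^T$-Lipschitz, and $\E\|U\|_F^2=\E\|V\|_F^2=Nr$. The Poincar\'e inequality in $(U,V,g)$ gives
\[
\E(e_j-m_j)^2\le2\Var e_j\le C^T\,\frac{N+\sigma^2}{N^2}\le C^T\,\frac{(1+\sigma)^2}r.
\]
Let $m=\min(1,\min_jm_j)$. Since $e^2\ge m^2+2m(e-m)$ for all $e$, we have $\min_je_j^2\ge m^2-2\sum_j|e_j-m_j|$. Taking expectations proves the claim. $\square$

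\subsection{Proof of Theorem \ref{thm:nuclear}}\label{app:nuclear}

Let $\Theta=\lambda\mu=2\sigma\sqrt k$, $e=\hat x-x$, and $G_p=\lambda\nabla h_\mu^{\rm nuc}(\hat x_p)$. The optimality condition in \eqref{eq:env} reads $G_p\in\Theta\,\partial\|\cdot\|_*(\hat x_p-G_p/\lambda)$. For any $Q_p\in\Theta\,\partial\|\cdot\|_*(x_p)$, monotonicity gives
\[
\langle G_p-Q_p,e_p\rangle\ge\frac1\lambda\langle G_p-Q_p,G_p\rangle\ge-\frac{\|Q_p\|_F^2}{4\lambda}.
\]
The optimality of $\hat x$ gives $\|e\|^2=k^{-2}\sum_p\langle\sigma g_p-G_p,e_p\rangle$. We insert the previous bound and use Young's inequality with $\sum_p\|e_p\|_F^2=k^2\|e\|^2$. This yields
\begin{equation}\label{eq:oracle}
\|e\|^2\le\frac1{k^2}\sum_p\Big(\|\sigma g_p-Q_p\|_F^2+\frac{\|Q_p\|_F^2}{2\lambda}\Big).
\end{equation}

Each patch has rank at most $r$. Let $x_p=U_0\Sigma V_0^T$ be its compact singular value decomposition, and set $g_p^\perp=(I-U_0U_0^T)g_p(I-V_0V_0^T)$. We choose $Q_p=\Theta U_0V_0^T+Q_p^\perp$, where $Q_p^\perp$ is obtained by clipping the singular values of $\sigma g_p^\perp$ at $\Theta$. This is an admissible subgradient, and $\|Q_p\|_F^2\le k\Theta^2=4\sigma^2k^2$.

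The centered component $g_p-g_p^\perp$ lives in a space of dimension at most $2kr$. Moreover, $\E(\|g_p\|-2\sqrt k)_+^2\le\Var\|g_p\|\le1$. Therefore
\[
\E\|\sigma g_p-Q_p\|_F^2\le2\sigma^2kr+\Theta^2r+\sigma^2k\le7\sigma^2kr.
\]
Summing over the $n$ patches in \eqref{eq:oracle} gives $\mathcal E(\hat x)\le\sigma^2(7r/k+2/\lambda)$. $\square$

\end{document}
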